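# Barren plateau exponents of shallow unstructured ansätze: a square-root approximation and matching unique-games hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Napp's model of hardware-efficient ansätze with independent two-qudit 2-design gates, a Hamiltonian term of weight $k$ has variance $q^{-\beta dk}$ at depth $d$ and qudit dimension $q$. Napp proved that $\beta=O(1)$ for every architecture. We ask how far efficient computation can sharpen this bound for a given architecture. We give a deterministic algorithm, running in polynomial time up to logarithmic depth, that returns $\hat\beta$ with $\beta\le\hat\beta\le O(\sqrt\beta)$. Assuming the Unique Games Conjecture, which a recent preprint proves, the square root is optimal: for every small $\varepsilon$ and every sufficiently large constant depth, it is NP-hard to distinguish $\beta\le\varepsilon$ from $\beta\ge\Omega(\sqrt\varepsilon)$. Without that assumption, approximating $\beta$ within any constant factor is NP-hard at logarithmic depth. The hard instances use long-range gates and a single term of high weight.

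## I. Introduction

A variational quantum algorithm tunes a circuit $U(\theta)$ to minimize $f(\theta)=\langle 0^n|U(\theta)^\dagger HU(\theta)|0^n\rangle$. When the circuit is chosen to suit the hardware and not the problem, $f$ is often nearly constant over most of parameter space. This is the *barren plateau phenomenon* [2]. Its severity depends on the layout of the gates and on the terms of $H$, and one would like to compute it from these data before running the circuit.

Napp [1] studied this task for ansätze whose entangling gates are independent 2-designs. Using a random walk of Dalzell, Hunter-Jones and Brandão [3], he obtained two kinds of result valid for any architecture. The first is a Monte Carlo algorithm that estimates the variance of $f$ to additive error. The second is a set of closed-form bounds, including the lower bound $q^{-O(dk)}$ for a term of weight $k$ at depth $d$. In polynomial time the algorithm cannot resolve a superpolynomially small variance, so in that regime only the bounds remain.

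Other work leaves the same gap. The bounds of [4] concern a one-dimensional layout, the light-cone bound of [5] can be very loose, and the exact formula of [6] requires a deep circuit. The estimators of [7–9] rely on sampling. Tensor networks give exact values [10], but their contraction need not be efficient. On the negative side, training is NP-hard [11, 12], and it is undecidable whether an infinite family of circuits has a barren plateau [13]. These hardness results do not address the variance of a single given ansatz. To our knowledge, it was not known how accurately the exponent of that variance can be computed.

In this work we write the variance as $q^{-\beta dk}$ and study the rate $\beta$. At depth $O(\log n)$, a polynomial-time greedy algorithm certifies an upper bound on the rate that is at most $O(\sqrt\beta)$. Up to constants, it therefore replaces Napp's exponent $dk$ by the geometric mean of $dk$ and the true exponent.

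Our main result is a matching lower bound. If the Unique Games Conjecture (UGC) [14] holds and $\mathsf P\ne\mathsf{NP}$, no polynomial-time algorithm improves this guarantee by more than a constant factor, even for qubits at constant depth. A proof of the UGC was recently given in the preprint [15]. We keep it as an explicit hypothesis, and we also prove a weaker hardness result, at logarithmic depth, that does not use it. Both hardness results use gates between arbitrary pairs of qudits, as the model permits, and terms whose weight grows polynomially with $n$.

## II. Setup and notation

We use the model of [1]. There are $n$ qudits of dimension $q\ge2$, initially in the state $|0^n\rangle$. An *architecture* is an arrangement of $m$ two-qudit entangling gates in $d$ layers of disjoint gates, with every qudit touched at least once. These gates are drawn independently from 2-designs. Parameterized gates are placed so that they can be absorbed into neighboring entangling gates. They do not affect the second moments below, so from now on "gate" means entangling gate.

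Let $M_{\mathbf x}$ be a generalized Pauli string, acting nontrivially on the $|\mathbf x|\ge1$ sites of $\operatorname{supp}(\mathbf x)$. Define

$$g_{\mathbf x}=\mathbb E\,\big|\langle0^n|U^\dagger M_{\mathbf x}U|0^n\rangle\big|^2,\qquad \beta_{\mathbf x}=\frac{\log_q(1/g_{\mathbf x})}{d\,|\mathbf x|}.$$

For traceless $H=\sum_{\mathbf x}c_{\mathbf x}M_{\mathbf x}$, the variance of $f$ is $\sum_{\mathbf x}|c_{\mathbf x}|^2g_{\mathbf x}$, and it controls the mean squared gradient [1, Lemmas 1 and 2]. Corollary 1 of [1] gives $\beta_{\mathbf x}=O(1)$.

The only result of [1] needed in our proofs is its Theorem 1. Put $p=1/(q^2+1)$. Label each site independently with $\mathtt S$ with probability $1/(q+1)$, and with $\mathtt I$ otherwise. Then apply the gates in order. A gate preserves two equal labels. It replaces two different labels by $(\mathtt S,\mathtt S)$ with probability $p$, and by $(\mathtt I,\mathtt I)$ otherwise. The theorem states that

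$$g_{\mathbf x}=\Pr[\text{every site of }\operatorname{supp}(\mathbf x)\text{ ends with label }\mathtt S].\tag{1}$$

We now introduce a combinatorial proxy for this probability. The gates cut the worldline of each qudit into *wires*, the first of which is called *initial*. A wire *enters* a set $R$ of gates if it ends at a gate of $R$ and does not start at one. It *leaves* $R$ in the opposite case. Entries and exits alternate along each worldline, so they are equally numerous. We denote the number of entering wires by $w(R)$. Note that $w(R\cup R')\le w(R)+w(R')$.

A *path* is a time-ordered sequence of gates, each joined to the next by a wire. A path of $j$ gates has $w\le j+1\le D$, where $D:=d+1$. We say that $R$ *serves* site $i$ if it contains a path from a gate with an initial input to the last gate on $i$. For a set $Y$ of sites, let

$$L(Y)=\min\{w(R):R\text{ serves every site of }Y\}.$$

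The worldline of each served site enters $R$, and one path per site suffices. Hence $|Y|\le L(Y)\le D|Y|$.

**Lemma 1.** *For every architecture, with $L=L(\operatorname{supp}(\mathbf x))$,*

$$q^{-3L}\le g_{\mathbf x}\le q^{-L/7}.$$

This is a version of the minimal-cut picture of random circuits and tensor networks [16, 17], with the extra requirement that the enclosed region connect each site of the observable to the initial state. We defer the proof to Appendix A. It uses the reweighting from a biased to an unbiased walk introduced in [3].

## III. Greedy algorithm

The algorithm assembles a serving set from pieces with short boundary. A *cluster* is a set $K$ of gates with the following properties.

1. One gate of $K$, its *root*, has an initial input, and every other gate of $K$ has an input from $K$.
2. Every gate with both inputs from $K$ belongs to $K$.
3. $w(K)\le4D$.

Every gate of a cluster can be reached from the root by a path in the cluster. So a cluster serves $i$ exactly when it contains the last gate on $i$. We apply the greedy rule for weighted set cover [18] to the clusters.

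> **Algorithm 1.** Upper bound on $\beta_{\mathbf x}$
>
> **Input:** an architecture and a string $\mathbf x\neq\mathbf 0$.
>
> 1. List all clusters. Set $R\leftarrow\emptyset$ and $Y\leftarrow\operatorname{supp}(\mathbf x)$.
> 2. While $Y\ne\emptyset$, choose a cluster $K$ minimizing $w(K)$ divided by the number of sites of $Y$ that it serves. Add $K$ to $R$ and delete those sites from $Y$.
> 3. Return $\hat\beta=3w(R)/(d|\mathbf x|)$.

**Theorem 1.** *For every $q\ge2$ and every architecture, Algorithm 1 runs in time $2^{O(d)}\operatorname{poly}(m)$, and its output satisfies*

$$\beta_{\mathbf x}\le\hat\beta\le360\sqrt{\beta_{\mathbf x}}.$$

We have not optimized the constant. The proof is in Appendix B, and its idea is as follows. Suppose an optimal region has $b$ entering wires and serves $j$ sites. Grow backward light cones from these sites inside the region, and merge them when they meet. A cone of width below $\sigma$ can be kept whole, at a cost of about $\sigma$. Once it becomes wider, we continue along a single path, at a cost of one per layer. The region has spacetime volume at most $bd$, so the wide cones last for at most $bd/\sigma$ layers in total. Balancing $j\sigma$ against $bd/\sigma$ gives $\sqrt{jbd}$.

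The earlier closed-form bounds have no guarantee of this kind. For example, let each of $k$ observed sites meet a new qudit in each of $k$ layers. Then apply gates to the pairs $(1,2),\dots,(k-1,k)$ of observed sites in turn. One path of $k$ gates serves all of them, so $\beta_{\mathbf x}=O(1/d)$ and $\hat\beta=O(d^{-1/2})$. However, the light cone contains more than $k^2$ qudits, and $k^2$ gates join the support to its complement. The general bounds of [1, 5], which are expressed in these quantities and $n$, give only a constant rate.

## IV. Matching lower bound

We now state our main result.

**Theorem 2.** *Assume the UGC. There are absolute constants $c_0\in(0,1/2]$ and $C_0$ with the following property. Fix $q\ge2$, $0<\varepsilon<c_0^2$, and an integer*

$$d\ge C_0\,\varepsilon^{-3/2}\log(1/\varepsilon).$$

*Given an architecture of depth $d$ and a string $\mathbf x$, it is NP-hard to distinguish*

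$$\beta_{\mathbf x}\le\varepsilon\qquad\text{from}\qquad\beta_{\mathbf x}\ge c_0\sqrt\varepsilon .$$

We describe the construction here and give the details in Appendix C. A unique game asks for a labeling of the vertices of a graph, where each edge prescribes a bijection between the labels of its endpoints. We assign a register of about $s$ qudits to each vertex–label pair. The circuit has $T$ stages. During a stage each register is mixed for $2s$ layers, and between stages the registers exchange qudits according to the bijections. For each vertex and each stage, one site of the observable can be served through any one of that vertex's registers.

If the game is nearly satisfiable, the registers of a good labeling exchange qudits almost only among themselves. They are then paid for once and used $T$ times, at a cost of about $s/T$ per site. If the game is far from satisfiable, no such reuse is possible, and the cost is about $s$ per site. Since $d$ is about $sT$, the two rates are about $1/T^2$ and $1/T$.

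Theorem 2 limits both Algorithm 1 and any replacement for the bounds of [1].

**Corollary 1.** *Assume the UGC and $\mathsf P\neq\mathsf{NP}$. Fix $q$ and any sufficiently large constant depth $d$. No polynomial-time algorithm always returns $\hat\beta$ with $\beta_{\mathbf x}\le\hat\beta\le\frac{c_0}{2}\sqrt{\beta_{\mathbf x}}$. Nor can one approximate $g_{\mathbf x}$ within a factor $q^{c_0^2d|\mathbf x|/9}$.*

Napp's inequality $q^{-O(d|\mathbf x|)}\le g_{\mathbf x}\le1$ determines $g_{\mathbf x}$ within a factor $q^{O(d|\mathbf x|)}$ without looking at the gates. Under the hypotheses of the corollary, this worst-case factor is already optimal up to the constant in the exponent. One may instead ask for a multiplicative approximation of the exponent itself.

**Corollary 2.** *The quantity $\log(1/g_{\mathbf x})$ can be approximated within a factor $O(\sqrt d)$ in time $2^{O(d)}\operatorname{poly}(m)$. Assuming the UGC, there is an absolute constant $c>0$ such that, for every sufficiently large constant $d$, approximating it within a factor $c\,(d/\log d)^{1/3}$ is NP-hard.*

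## V. Lower bound without unique games

A single stage of the same construction encodes set cover. This gives a smaller gap with no hypothesis.

**Theorem 3.** *Fix $q\ge2$ and $\alpha\ge1$. Approximating $\beta_{\mathbf x}$ within a factor $\alpha$ is NP-hard for architectures of depth $O_\alpha(\log n)$.*

Informally, unless $\mathsf P=\mathsf{NP}$, no efficiently computable function of the architecture and the support determines $g_{\mathbf x}$ even up to a fixed power. The proof is also in Appendix C.

## VI. Discussion

For shallow ansätze in the model of [1], we have shown that the barren plateau rate can be bounded by a constant times its square root. Under the UGC, doing better is NP-hard. The same statements apply to classical shadows. For random two-qubit Clifford gates, $1/g_{\mathbf x}$ is the squared shadow norm of $M_{\mathbf x}$ under the reversed circuit [19]. Our results therefore describe how well the exponent of that norm can be predicted from the layout.

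The hardness concerns the size of variances that are already very small. It does not conflict with the Monte Carlo algorithm of [1], which efficiently detects an inverse-polynomial variance. We claim no hardness for terms of constant weight or for geometrically local architectures.

Two quantitative questions remain open. First, Theorems 1 and 2 match for rates above order $(\log d/d)^{2/3}$, whereas rates of order $1/d$ occur. This accounts for the gap in Corollary 2. Second, we do not know whether the guarantee of Theorem 1 can be achieved in polynomial time beyond logarithmic depth.

## Appendix A: Proof of Lemma 1

Two operations on a set $R$ will be used repeatedly.

- Deleting a gate that has no input from $R$ removes two entering wires and creates at most two.
- Adding a gate that has both inputs from $R$ creates no entering wire.

Neither operation increases $w(R)$. In particular, we may repeatedly delete gates that have neither an initial input nor an input from $R$. Serving paths survive this process. So the minimum defining $L(Y)$ is attained by a *pruned* set, meaning one in which every gate has an initial input or an input from the set.

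**Lower bound.** Let $R$ be pruned and optimal. Give each gate an independent coin, successful with probability $p$, which decides its output when its inputs differ. Consider the event that every initial wire entering $R$ carries $\mathtt S$, and every gate at which a noninitial wire enters $R$ has a successful coin. This event has probability at least $p^{w(R)}\ge q^{-3L}$. When it occurs, induction in time shows that every gate of $R$ outputs $\mathtt S$. The bound follows from (1).

**Upper bound.** We realize the walk in another way. Each gate chooses one of its two inputs uniformly as its *leading* input. Independently, it is *lenient* with probability $2p$. It outputs $\mathtt S$ exactly when its leading input is $\mathtt S$ and either its other input is $\mathtt S$ or it is lenient. This reproduces the transition probabilities of the walk.

Starting from the last gate on each site of $\operatorname{supp}(\mathbf x)$, follow leading inputs backward until an initial wire is reached. Let $P$ be the set of gates visited. It serves $\operatorname{supp}(\mathbf x)$. Condition on this exploration, which reveals only the leading inputs of the gates of $P$.

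If the event in (1) occurs, every gate of $P$ outputs $\mathtt S$. The walk then agrees with a *modified walk*, which uses the same randomness but forces the gates of $P$ to output $\mathtt S$. Let $J$ be the number of wires entering $P$ that carry $\mathtt I$ in the modified walk. For the event to occur, these wires must be the nonleading inputs of $J$ distinct lenient gates. The modified walk does not depend on which gates of $P$ are lenient. Since $2p\le1/q$, the conditional probability of the event is at most

$$\mathbb E\,(2p)^J\le\big(\mathbb E\,q^{-2J}\big)^{1/2}.\tag{A1}$$

Set $\eta_e=1$ if wire $e$ carries $\mathtt S$ in the modified walk, and $\eta_e=q^{-2}$ otherwise. Then $q^{-2J}$ is the product of $\eta_e$ over the wires entering $P$. An initial wire has $\mathbb E\,\eta_e=1/q$. For a gate outside $P$ with inputs $a,b$ and common output value $\eta$, checking the three possible input types gives

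$$\mathbb E[\eta^2\mid\eta_a,\eta_b]=\eta_a\eta_b,\qquad \mathbb E[\eta\mid\eta_a,\eta_b]=p+(1-p)\eta_a\eta_b.\tag{A2}$$

Now construct a random set $R\supseteq P$. Start with $R=P$ and process the gates outside $P$ from last to first.

- If no output of the gate ends in $R$, skip it.
- If both outputs end in $R$, add it.
- If exactly one does, *accept* it into $R$ with probability $1-p$, and otherwise *reject* it.

Consider the product of $\eta_e$ over the wires entering $R$ that are initial or start at an unprocessed gate. By (A2), and because outputs of $P$ have $\eta_e=1$, each step preserves the expectation of this product. Therefore

$$\mathbb E\,q^{-2J}=\sum_R(1-p)^up^vq^{-\phi}.$$

Here the sum is over outcomes of the construction, $u$ and $v$ count acceptances and rejections, and $\phi$ counts the initial wires entering $R$.

Each rejected gate supplies exactly one entering wire, and all other entering wires are initial. So $w(R)=\phi+v$. Each accepted gate supplies a wire leaving $R$, so $u\le\phi+v$. Using $2(1-p)=2pq^2\ge1$ and $2pq<1$, we obtain

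$$
\begin{aligned}
(1-p)^up^vq^{-\phi}&=2^{-u-v}(2pq^2)^u(2p)^vq^{-\phi}\\
&\le2^{-u-v}(2pq)^{\phi+2v}\le2^{-u-v}(2pq)^{L}.
\end{aligned}
$$

The last step holds because $R\supseteq P$ serves $\operatorname{supp}(\mathbf x)$.

The outcomes are the leaves of a binary decision tree, at depths $u+v$, so $\sum_R2^{-u-v}=1$. Averaging (A1) over the exploration gives $g_{\mathbf x}\le(2pq)^{L/2}$. Finally, $2pq=2q/(q^2+1)\le q^{-2/7}$. This is checked directly for $q=2$, and follows from $2/q\le q^{-2/7}$ for $q\ge3$. ∎

## Appendix B: Covering by clusters (proof of Theorem 1)

### 1. Decomposing an optimal region

**Lemma 2.** *For every nonempty set $Y$ of sites, there is a family of clusters that together serve $Y$ and satisfy*

$$\sum_Kw(K)\le16\sqrt{|Y|\,L(Y)\,D}.$$

*Proof.* Put $j=|Y|$ and $b=L(Y)$, so that $j\le b\le jD$. Let $R$ be pruned and optimal. Mark the last gate on each site of $Y$.

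*Step 1: a forest of cones.* We form disjoint subsets of $R$, called *cones*, by scanning the gates of $R$ from the last layer to the first. At a gate $h$, consider the *live* cones that contain the end of an output wire of $h$. There are at most two.

- If $h$ is marked or there are two such cones, create a live cone $\{h\}$ with *apex* $h$. The cones just considered die and become its children.
- Otherwise, add $h$ to the one such cone if there is one, and skip $h$ if there is none.

In addition, if $h$ has just been placed in a cone and has an initial input, that cone dies and has no parent.

Every cone eventually dies. Otherwise an earliest gate of a surviving cone would have no initial input, and hence would have an input from some $h\in R$. Scanning $h$ would have either killed the cone or added an earlier gate to it.

The cones form a forest. Every cone has a marked apex or exactly two children, so there are at most $2j$ cones. Every marked gate is an apex.

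Each cone $C$ has an *entry gate*, which receives a wire from the apex of its parent, or an initial wire if $C$ has no parent. Let $t_C$ be the layer of the entry gate. By construction, $C$ contains a path $\gamma_C$ from its entry gate to its apex.

*Step 2: trimming the cones.* Subscripts $\le t$ and $>t$ will denote restriction to those layers. Let $b_C$ count the wires that enter $R$ at gates of $C$. Let $\omega_C(t)$ count the wires from $R_{\le t}$ to $C_{>t}$. The cones are disjoint, and the latter wires leave $R_{\le t}$. Hence

$$\sum_Cb_C\le b,\qquad\sum_C\omega_C(t)\le w(R_{\le t})\le b.\tag{B1}$$

The cone $C$ dies during the scan of a layer no later than $t_C$. So for $t\ge t_C$, any gate of $R_{>t}$ with a wire into $C$ was added to $C$. It follows that

$$w(C_{>t})\le b_C+\omega_C(t)\qquad(t\ge t_C).\tag{B2}$$

Put $\sigma=\sqrt{bD/j}$, and let $\tau_C$ be the least $t\ge t_C$ with $\omega_C(t)<\sigma$. It exists because $\omega_C(d)=0$. Summing (B1) over layers gives $\sum_C(\tau_C-t_C)\le bD/\sigma$.

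Define $Q_C=\gamma_C\cup C_{>\tau_C}$. This is the union of $C_{>\tau_C}$ with a path of at most $\tau_C-t_C+1$ gates. By (B2),

$$
\begin{aligned}
\sum_Cw(Q_C)&\le\sum_C(\tau_C-t_C+2+b_C+\sigma)\\
&\le\frac{bD}{\sigma}+4j+b+2j\sigma\le8\sqrt{jbD}.
\end{aligned}\tag{B3}
$$

Whenever $w(Q_C)>D$, replace $Q_C$ by $\gamma_C$. Then (B3) still holds, and every $Q_C$ contains $\gamma_C$ and has $w(Q_C)\le D$.

*Step 3: cutting the forest.* Give cone $C$ the weight $w(Q_C)$. Working from the leaves upward, detach a cone from its parent whenever the total weight of the cone and its still attached descendants is at least $D$. A cone has at most two children, so every resulting piece has weight at most $3D$.

For each piece, take the union $K$ of its sets $Q_C$. If the piece was detached, also add a path from some gate with an initial input to the entry gate of its top cone. Such a path is found by following inputs backward. It costs at most $D$, which is at most the weight of that piece. Hence $w(K)\le4D$ for each piece, and $\sum_Kw(K)\le16\sqrt{jbD}$.

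Each $K$ contains a gate $r$ with an initial input from which all apexes of the piece can be reached by paths in $K$. Repeatedly delete gates other than $r$ that have no input from $K$. Then repeatedly add gates that have both inputs from $K$. These operations keep the apexes and do not increase $w(K)$. The result is a cluster with root $r$. Together these clusters contain every marked gate, so they serve $Y$. ∎

### 2. Analysis of the algorithm

To list the clusters with a given root, scan the later gates in time order. A gate with no input from the current set must be excluded, and a gate with two must be included. At a gate with exactly one, we branch. Including it produces a wire entering the final set, and excluding it produces a wire leaving the final set. Different branchings produce different wires, so a cluster is determined by at most $8D$ binary choices. All clusters can therefore be listed in time $2^{8D}\operatorname{poly}(m)$, which gives the running time.

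Write $k=|\mathbf x|$ and $L=L(\operatorname{supp}(\mathbf x))$. In each iteration $L(Y)\le L$. By Lemma 2 and averaging, the chosen cluster costs at most $16\sqrt{LD/|Y|}$ per newly served site. Number the sites in the reverse of the order in which they are served. When site $i$ is served we have $|Y|\ge i$, so the final set $R$ satisfies

$$L\le w(R)\le\sum_{i=1}^k16\sqrt{LD/i}\le32\sqrt{kLD}.$$

Lemma 1 and $D\le2d$ now give

$$\beta_{\mathbf x}\le\frac{3L}{dk}\le\hat\beta\le96\sqrt{\frac{2L}{dk}}\le96\sqrt{14\beta_{\mathbf x}}\le360\sqrt{\beta_{\mathbf x}}.\qquad∎$$

## Appendix C: Proofs of the lower bounds

### 1. Blocks and tournaments

Fix an integer $s\ge3$. A *block* acts on an ordered list of at least $s$ qudits and consists of $s$ *rounds*. A round has two layers, with gates on positions $(1,2),(3,4),\dots$ and then on $(2,3),(4,5),\dots$. The gates of a round touch every qudit of the block and are connected to one another by wires.

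Some qudits of a block are designated as *probes*. After the block ends, each probe takes part in one *tournament*. In each layer of a tournament on $F$ probes, the surviving probes are paired, with at most one sitting out. A gate acts on each pair, and a fixed member of the pair survives. After $\lceil\log_2F\rceil$ layers one probe remains, which we call the *output*.

Given a set $R$ of gates, call a block *active* if each of its rounds contains a gate of $R$. An active block is *full* if one of its rounds lies entirely in $R$, and *mixed* otherwise.

**Lemma 3.** *Consider a circuit of blocks followed by tournaments. Let $R$ be a set of gates, and put $w=w(R)$.*

*(a) If $R$ serves the output of a tournament, then some block supplying a probe to that tournament is active.*

*(b) At most $2w/s$ blocks are mixed.*

*(c) In any family of blocks on disjoint sets of qudits, at most $3w/s$ are active.*

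*Proof.* (a) Tournament gates have no initial inputs. Followed backward, a serving path therefore reaches the last round of a supplying block. For $i>1$, the inputs of a gate in round $i$ come from round $i$ or $i-1$ of the same block. So the path visits every round.

(b) Each round of a mixed block has gates both inside and outside $R$. Some wire between two gates of that round therefore enters or leaves $R$. There are $2w$ entering and leaving wires in all.

(c) Every qudit of a full block enters $R$ somewhere along its worldline. So at most $w/s$ blocks of the family are full. Now add the bound in (b). ∎

### 2. Unique games

A *unique game* consists of a loopless multigraph, an alphabet of $F$ labels, and a permutation $\pi_e$ of the labels for each edge $e=(z,z')$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(z))=\ell(z')$. The *value* is the largest fraction of edges that a labeling satisfies. The UGC states that for every $\delta>0$ there is an $F$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

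To control $F$ we use a theorem of Khot, Kindler, Mossel and O'Donnell [20], which relies on [21]. Under the UGC, for all $F\ge2$, $0<\rho<1$ and $\delta>0$, it is NP-hard to distinguish value at least $\rho+(1-\rho)/F-\delta$ from value at most $F\Lambda_\rho(1/F)+\delta$. Here $\Lambda_\rho(\mu)$ is the probability that two $\rho$-correlated standard Gaussians both lie in a given half-line of measure $\mu$. Edge weights can be replaced by multiplicities at an arbitrarily small cost in $\delta$.

Hypercontractivity gives $\Lambda_\rho(\mu)\le\mu^{2/(1+\rho)}$. For an integer $T\ge3$, take $\rho=1-1/(2T)$ and $\delta=1/(4T)$, and let $F$ be the least power of two that is at least $(4T)^{4T}$. Then it is NP-hard to distinguish

$$\text{YES: value}\ge1-\frac1T,\qquad\text{NO: value}\le\frac1{2T},\tag{C1}$$

and $\log_2F=O(T\log T)$.

We need bounded degree, together with soundness against lists of labels. Suppose each vertex $z$ is given a set $W_z$ of labels. Call $z$ *bad* unless $1\le|W_z|\le T$. Call an edge $e=(z,z')$ *inconsistent* if $\pi_e(W_z)\ne W_{z'}$.

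**Lemma 4.** *There is an absolute constant $\Delta$ such that an instance of (C1) can be converted in polynomial time into a unique game with the same alphabet, $N$ vertices and maximum degree at most $\Delta$, with the following properties.*

*In the YES case, some labeling violates at most $N/T$ edges.*

*In the NO case, for every assignment of lists, the number of bad vertices plus the number of inconsistent edges is at least $N/8$.*

*Proof.* We use the expander replacement of Papadimitriou and Yannakakis [22]. Replace each vertex by a cloud containing one vertex for each incident edge. The $N/2$ original edges now form a perfect matching. On each cloud, put identity constraints along a constant-degree multigraph in which every set of at most half the vertices has at least as many outgoing edges as vertices. In the YES case, copy a good labeling to the clouds.

In the NO case, choose a most frequent list in each cloud, and call a vertex *deviant* if it has a different list. Each other list occupies at most half of its cloud. By expansion, the number of deviant vertices is at most twice the number of inconsistent cloud edges.

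Let each vertex of the original game choose a label independently and uniformly from its cloud's chosen list, or arbitrarily if that list is empty. Consider a consistent matching edge whose endpoints are neither bad nor deviant. It is satisfied with probability at least $1/T$. The value is at most $1/(2T)$, so at most half of the matching edges are of this kind. Thus

$$
\begin{aligned}
N/4&\le\#\text{bad}+\#\text{deviant}+\#\text{inconsistent matching edges}\\
&\le\#\text{bad}+2\,\#\text{inconsistent edges}.\qquad∎
\end{aligned}
$$

### 3. Theorem 2

Put $T=\lceil\sqrt{(\Delta+5)/\varepsilon}\,\rceil$, and take a game from Lemma 4. If $C_0$ is large enough, the hypothesis on $d$ gives $d\ge3T^2\log_2F$. Then $s=\lfloor d/(3T)\rfloor$ satisfies

$$s\ge T\log_2F,\qquad \frac d{6T}\le s\le\frac d{3T}.\tag{C2}$$

**Construction.** We use the standard label-extended graph of the game (see, for example, [23]). Its nodes are the pairs $(z,a)$ of a vertex and a label. For each edge $e=(z,z')$ and each label $a$, it has an edge joining $(z,a)$ to $(z',\pi_e(a))$.

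A *bundle* is a set of $s$ qudits. Each node has one bundle that stays there. Each edge of the label-extended graph has two bundles, which start at its opposite ends and trade places between consecutive stages. No gate is needed for the trade, since location only determines which qudits are grouped into a block.

There are $T$ stages. In stage $t$, for each node $(z,a)$, a block $B(z,a,t)$ acts on the bundles at that node together with one previously unused probe. After the last stage, for each pair $(z,t)$, a tournament acts on the $F$ probes of the blocks $B(z,\cdot,t)$. The tournaments run in parallel. Let $\mathbf x$ be supported on their outputs, so that $k:=|\mathbf x|=NT$.

The depth is $2sT+\log_2F\le d$. We make it exactly $d$ by adding two separate qudits that share a gate in every layer. For fixed $\varepsilon$ and $d$, the circuit has size $O(N)$.

**YES case.** Let $\ell$ violate at most $N/T$ edges. Let $R$ consist of all blocks $B(z,\ell(z),t)$, together with the paths from their probes through the tournaments. The worldline of each such probe starts with an initial wire, so $R$ serves $\operatorname{supp}(\mathbf x)$. The wires entering $R$ are:

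- at most $(\Delta+1)sN$ bundle wires in the first stage;
- at most $2sT\cdot N/T$ bundle wires arriving later along violated edges;
- $k$ initial probe wires;
- $k\log_2F$ side inputs to the tournament paths.

By (C2), their total is at most $(\Delta+5)sk/T$. Lemma 1 gives

$$\beta_{\mathbf x}\le\frac{3(\Delta+5)s}{dT}\le\frac{\Delta+5}{T^2}\le\varepsilon .$$

**NO case.** Let $R$ be any set serving $\operatorname{supp}(\mathbf x)$, and put $w=w(R)$. For each stage $t$, define the lists

$$W_z^t=\{a:B(z,a,t)\text{ is active}\}.$$

We bound the numbers of bad vertices and inconsistent edges in terms of $w$.

The lists are nonempty by Lemma 3(a). By Lemma 3(c), $\sum_z|W_z^t|\le3w/s$ for each $t$. Each stage therefore has at most $3w/(sT)$ bad vertices, and all stages together have at most $3w/s$.

A *link* is a bundle together with a transition from a stage $t$ to stage $t+1$. It joins the two blocks that act on the bundle in those stages. A link is *split* if exactly one of these blocks is active. Each block lies on at most $2(\Delta+1)$ links. By Lemma 3(b), at most $4(\Delta+1)w/s$ links touch a mixed block.

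Every other split link joins a full block to an inactive block. In each full block fix a round contained in $R$, and in each inactive block fix a round disjoint from $R$. Each of the $s$ qudits of such a link enters or leaves $R$ between the two fixed rounds. Different links use disjoint stretches of worldline, so there are at most $2w/s$ such links. In total, at most $(4\Delta+6)w/s$ links are split.

Suppose $e=(z,z')$ is inconsistent in a stage $t<T$. Then for some label $a$, exactly one of $B(z,a,t)$ and $B(z',\pi_e(a),t)$ is active. Both are linked to $B(z,a,t+1)$, the first by a stationary bundle and the second by a bundle traveling over $e$. One of these two links is split, and we charge $(e,t)$ to it. Each link is charged at most $\Delta$ times.

Applying Lemma 4 to each of the stages $1,\dots,T-1$, we find

$$\frac{k}{16}\le\frac{(T-1)N}{8}\le\big[3+\Delta(4\Delta+6)\big]\frac ws .$$

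Thus $L(\operatorname{supp}(\mathbf x))\ge c_1sk$ for an absolute constant $c_1>0$. By Lemma 1 and (C2),

$$\beta_{\mathbf x}\ge\frac{c_1s}{7d}\ge\frac{c_1}{42T}\ge c_0\sqrt\varepsilon$$

for a suitable absolute constant $c_0\le1/2$. ∎

### 4. Corollaries 1 and 2

For Corollary 1, apply Theorem 2 with $\varepsilon=c_0^2/4$. The two cases are then $\beta_{\mathbf x}\le c_0^2/4$ and $\beta_{\mathbf x}\ge c_0^2/2$. An algorithm of the first kind returns at most $c_0^2/4$ in one case and at least $c_0^2/2$ in the other. The values of $g_{\mathbf x}$ in the two cases differ by a factor of at least $q^{c_0^2d|\mathbf x|/4}$, which exceeds the square of the stated approximation factor. Either kind of algorithm would therefore distinguish the cases.

For Corollary 2, Lemma 1 and $L\ge|\mathbf x|$ give $\beta_{\mathbf x}\ge1/(7d)$. So Theorem 1 yields $\hat\beta/\beta_{\mathbf x}\le360\sqrt{7d}$. For the hardness, apply Theorem 2 with $\varepsilon$ equal to a sufficiently large constant times $(\log d/d)^{2/3}$. The ratio between the two cases is $c_0/\sqrt\varepsilon=\Omega((d/\log d)^{1/3})$. ∎

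### 5. Theorem 3

Trevisan [24] proved that, for every sufficiently large constant $B$, the optimum of set cover with sets of size at most $B$ is NP-hard to approximate within a factor $\ln B-O(\ln\ln B)$. Take an instance with $k$ elements, $M$ sets and optimum $\kappa\ge k/B$. Put $s=B(1+\lceil\log_2M\rceil)$.

For each set, create a block on $s$ new qudits, and designate one of them as a probe for each element of the set. For each element, run a tournament on its probes. Let $\mathbf x$ be supported on the $k$ outputs. There are $n=sM$ qudits, and the depth is at most $3s=O(B\log n)$.

The blocks of an optimal cover, with one tournament path per element, serve all outputs. This set has at most $s\kappa+k\lceil\log_2M\rceil\le2s\kappa$ entering wires. Conversely, for any serving set, the active blocks form a cover by Lemma 3(a), and there are at most $3w/s$ of them by Lemma 3(c). Hence

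$$s\kappa/3\le L(\operatorname{supp}(\mathbf x))\le2s\kappa .$$

By Lemma 1, $dk\beta_{\mathbf x}/s$ lies between $\kappa/21$ and $6\kappa$. An $\alpha$-approximation of $\beta_{\mathbf x}$ therefore gives an $O(\alpha)$-approximation of $\kappa$, with an implied constant independent of $B$. Taking $B$ large enough proves the theorem. ∎

## References

[1] J. C. Napp, *Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze*, arXiv:2203.06174 (2022).

[2] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven, *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. **9**, 4812 (2018).

[3] A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brandão, *Random quantum circuits anticoncentrate in log depth*, PRX Quantum **3**, 010333 (2022).

[4] M. Cerezo, A. Sone, T. Volkoff, L. Cincio and P. J. Coles, *Cost function dependent barren plateaus in shallow parametrized quantum circuits*, Nat. Commun. **12**, 1791 (2021).

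[5] A. V. Uvarov and J. D. Biamonte, *On barren plateaus and cost function locality in variational quantum algorithms*, J. Phys. A **54**, 245301 (2021).

[6] M. Ragone et al., *A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits*, Nat. Commun. **15**, 7172 (2024).

[7] V. Heyraud, Z. Li, K. Donatella, A. Le Boité and C. Ciuti, *Efficient estimation of trainability for variational quantum circuits*, arXiv:2302.04649 (2023).

[8] A. Letcher, S. Woerner and C. Zoufal, *Tight and efficient gradient bounds for parameterized quantum circuits*, arXiv:2309.12681 (2023).

[9] W. Xie, W. Szpankowski and A. Grama, *Structure makes quantum circuits trainable*, arXiv:2611.18378 (2026).

[10] P. Braccia, P. Bermejo, L. Cincio and M. Cerezo, *Computing exact moments of local random quantum circuits via tensor networks*, arXiv:2403.01706 (2024).

[11] L. Bittel and M. Kliesch, *Training variational quantum algorithms is NP-hard*, Phys. Rev. Lett. **127**, 120502 (2021).

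[12] D. E. Koh, T. Mundo, I. Sakos and A. Varvitsiotis, *Training variational quantum algorithms is NP-hard, even locally*, arXiv:2610.05128 (2026).

[13] P. Röseler, D. Willsch and K. Michielsen, *How to find expressible and trainable parameterized quantum circuits?*, arXiv:2603.14451 (2026).

[14] S. Khot, *On the power of unique 2-prover 1-round games*, Proc. STOC (2002).

[15] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math (2026).

[16] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, *Holographic duality from random tensor networks*, JHEP **11** (2016) 009.

[17] A. Nahum, S. Vijay and J. Haah, *Operator spreading in random unitary circuits*, Phys. Rev. X **8**, 021014 (2018).

[18] V. Chvátal, *A greedy heuristic for the set-covering problem*, Math. Oper. Res. **4**, 233 (1979).

[19] M. Ippoliti, Y. Li, T. Rakovszky and V. Khemani, *Operator relaxation and the optimal depth of classical shadows*, Phys. Rev. Lett. **130**, 230403 (2023).

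[20] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?*, SIAM J. Comput. **37**, 319 (2007).

[21] E. Mossel, R. O'Donnell and K. Oleszkiewicz, *Noise stability of functions with low influences: invariance and optimality*, Ann. Math. **171**, 295 (2010).

[22] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. Syst. Sci. **43**, 425 (1991).

[23] S. Khot and N. K. Vishnoi, *The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$*, J. ACM **62**, 8 (2015).

[24] L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, Proc. STOC (2001).
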